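# Dimension replaces degree: the clustering threshold of the high-dimensional geometric block model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the *geometric block model*, each of $n$ vertices has a hidden label and a hidden position on the sphere $\mathcal S^{d-1}$. Two vertices are adjacent when the inner product of their positions exceeds a threshold that depends on whether their labels agree. This is the inner-product graph of a mixture of two flat, parallel components, so it is a basic non-spherical counterpart of the Gaussian mixture block model of Li and Schramm.

Let $a/n$ and $b/n$ be the edge probabilities within and across communities. For all $a\le n/2$ and $d\ge\operatorname{polylog}n$, we show that the clustering threshold is $(a-b)^2\approx\min\{d,a\}$, up to polylogarithmic factors. Thus, once the dimension falls below the degree, it takes the place of the degree in the Kesten–Stigum bound. A polynomial-time algorithm recovers every label above this threshold, except in one narrow window where the community eigenvalue collides with the geometric one. There we use exhaustive search.

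## 1 Introduction

Random models of networks let us ask how faint a community can be while remaining recoverable. For the stochastic block model with edge probabilities $a/n$ and $b/n$, the answer is the Kesten–Stigum bound $(a-b)^2>2(a+b)$ [DKMZ11, Mas14, MNS15]. A vertex has about $(a-b)/2$ extra neighbors in its own community, and this surplus must stand out against fluctuations of order $\sqrt a$.

In a geometric model these fluctuations are determined by latent feature vectors. An algorithm that learns the features might therefore subtract the fluctuations. But the features must be learned from the same graph, and there are $d$ of them per vertex. How much of the noise can be removed?

Li and Schramm [LS23] began the study of high-dimensional geometric block models with mixtures of two spherical Gaussians. They asked for the information–computation landscape of such models, and for algorithms that handle components far from spherical. They also noted that lower bounds inherited from the mixture ignore the information lost by hiding the embedding.

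We answer these questions, up to logarithms and one window of parameters, for two "parallel pancakes," the standard example of a non-spherical mixture [BV08]. Each of our pancakes is uniform on a sphere, which makes the graph the geometric block model of [GMPS18]. The mixture itself is perfectly separated, so every obstacle to clustering comes from seeing only the graph. We find that the noise can be reduced from $\sqrt a$ to $\sqrt d$, and no further.

### 1.1 Our results

**Definition 1.1** (Geometric block model). For $0\le b<a\le n/2$, a graph $G\sim\mathrm{GBM}_{n,d}(a,b)$ is sampled as follows.

1. Draw $\omega_i=(v_i,x_i)$, $i\in[n]$, independently and uniformly from $\Omega=\mathcal S^{d-1}\times\{\pm1\}$.
2. Join $i\ne j$ if and only if $\sqrt d\langle v_i,v_j\rangle\ge t-sx_ix_j$.

Here $t$ and $s$ are chosen so that the edge probability is $a/n$ when $x_i=x_j$ and $b/n$ otherwise. Only $G$ is observed.

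**Remark 1.2.** Put $\mu^2=s/\sqrt d$. Then $G$ is obtained by thresholding the inner products of the vectors $(\mu x_i,v_i)\in\mathbb R^{d+1}$, which come from a mixture with means $\pm\mu e_1$.

**Problem 1.3.** Given $G$ and $(d,a,b)$, output $\hat x\in\{\pm1\}^n$. *Exact recovery* asks that $\hat x=\pm x$ with probability $1-o(1)$. *Weak recovery* asks only that $\mathbb E|\langle\hat x,x\rangle|/n$ not tend to zero.

We write
$$p=\frac{a+b}{2n},\qquad \beta=\frac{a-b}{2n},\qquad \lambda=\mathbb E\big[\mathbf 1\{1\sim2\}\langle v_1,v_2\rangle\big].$$
These are the eigenvalues of the edge kernel on constants, on the label, and on linear functions of the position. Up to logarithms, $\lambda\approx p/\sqrt d$.

**Weak-tie algorithm.** In the main regime, $\beta\ll\lambda$, the algorithm has three stages.

- Compute a spectral embedding, then sharpen it iteratively.
- Keep only the *weak ties*: the edges whose estimated inner product is close to the connection threshold.
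- Run power iteration on the weak ties, using an independently computed embedding at every step.

**Theorem 1.4** (Clustering). *There is an absolute constant $C$ such that, if $d\ge\log^Cn$ and*
$$(a-b)^2\ge\min\{d,a\}\log^Cn,$$
*then exact recovery is possible in $\mathrm{GBM}_{n,d}(a,b)$. If also $|\beta/\lambda-1|\ge1/\log n$, it is achieved by a randomized algorithm in time polynomial in $n$.*

For example, take a dense graph with $d=n^{0.1}$. The algorithm succeeds when the two edge probabilities differ by $n^{-0.95}\operatorname{polylog}n$. The stochastic block model requires a difference of order $n^{-0.5}$.

**Lower bounds.** The condition cannot be improved beyond logarithmic factors, even with unlimited computation.

**Theorem 1.5** (Impossibility). *If $d\ge\log^Cn$ and $(a-b)^2\le\min\{d,a\}/\log^Cn$, then weak recovery is impossible.*

The table gives the resulting thresholds, up to logarithms.

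| | gap $a-b$ | separation $\mu$ |
|---|---|---|
| $d\le a$ | $\sqrt d$ | $a^{-1/2}$ |
| $d\ge a$ | $\sqrt a$ | $(ad)^{-1/4}$ |

For $d\le a$ the critical gap does not depend on the degree, and the critical separation does not depend on the dimension.

### 1.2 Related work

**Gaussian mixture block model and variations.** For spherical components, [LS23] prove almost exact recovery and Fernandez and Zhu [FZ26] prove exact recovery. Both need $\mu\gg d^{-1/2}$ and a gap above the Kesten–Stigum scale. As observed in [LS23], their model differs from ours essentially by a Gaussian fluctuation in the direction of the means. Theorem 1.4 shows that removing this fluctuation lowers the threshold polynomially when $d$ is polynomially smaller than $a$.

Galhotra, Mazumdar, Pal and Saha [GMPS18, GMPS23] analyze triangle counting in low dimension, chiefly at logarithmic degree. Long edges already play a role in their work; see also [GR26]. Eigenvectors from inside the spectrum are used for related models in fixed dimension in [ABD21, ASV26], and Section 4.2 is a version of that idea. Down-weighting edges that geometry explains is proposed in [AL25]. The positions are observed in [ABS21, GNW24]. We know of no earlier guarantee with hidden positions and growing dimension that goes polynomially below the Kesten–Stigum scale.

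**Recovering embeddings of random geometric graphs.** Spectral embeddings have error about $\sqrt{d/a}+d^{-1/2}$ [LS23, FZ26], and embedding is impossible for $d\gg a\log(n/a)$ [MZ24]. We need error about $d/a$. This is the rate of one-bit compressed sensing, where the hyperplanes are known [JLBB13, MM24]. Our sharpening step borrows from the iteration analyzed in [MM24], from margin-based learning [BBZ07], and from sample splitting in matrix completion [JNS13].

### 1.3 Directions for future research

1. *Is the excluded window computationally hard?* When $\beta=\lambda$ the mixture is essentially isotropic. Clustering then resembles finding a sign vector in a random subspace, which is conjectured to be hard for $d\gg\sqrt n$ in the presence of noise [DDW21]. We prove no hardness result.
2. *Find the sharp constant, and treat other components.* We have not optimized the logarithms. Our proof does not cover Gaussian pancakes, whose norms fluctuate, or pancakes of positive thickness.

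## 2 Technical overview

Write $Z=\sqrt d\langle v,v'\rangle$. Labels affect only pairs with $|Z-t|\le s$. Suppose we know every $Z$ to within $h\ge s$. Then we can discard all but about $ah$ edges per vertex and keep the entire surplus. With $h\approx d/a$ the remaining graph has degree about $d$, and its Kesten–Stigum bound reads $(a-b)^2\gtrsim d$. There are three obstacles to making this a proof.

**Sharpening the embedding.** Each vertex must be located relative to neighbors whose own positions are wrong. We show that only the linear part of their error survives averaging (Lemma 4.8). Its antisymmetric part is an infinitesimal rotation, which is harmless. Its symmetric part changes sign in each round, so it cancels when two rounds are averaged.

**Accounting for the labels.** The embedding has $d$ free parameters per vertex, while the signal is only about $\sqrt d$ edges per vertex. The embedding could therefore absorb the signal. We rule this out by expanding the algorithm to first order in the labels. The outcome is the following proposition. In it, $\Lambda$ is a large power of $\log n$ and a *batch* is a set of $n/\operatorname{polylog}n$ vertices; precise conventions are in Section 3.

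**Proposition 2.1.** *Assume the hypotheses of Theorem 1.4 and $\beta\le\lambda/\Lambda$. From $O(\log^3n)$ batches one can construct an efficiently computable edge weight $r(\omega,\omega')\in[0,1]$ such that:*

*(a) $r=0$ unless $|Z-t|\le3h$, where $h$ is deterministic and $\Pr(|Z-t|\le3h)\le\beta\sqrt d/\Lambda^{90}$;*

*(b) $\mathbb E_{\omega'}[r(\omega,\omega')x']=\beta x+\tilde O(\beta/\Lambda)$.*

**Removing spurious eigenvectors.** Embedding errors might create eigenvalues much larger than $\beta$. We do not bound them. The law of $r$ is rotation invariant, so independent copies of $r$ have their spurious eigenvectors in unrelated directions. This gains a factor $\sqrt d$ in each step of power iteration, which is exactly what (a) requires.

## 3 Preliminaries and notation

Let $L=\log n$, $\Lambda=L^K$ and $C=1000K$. We write $X\lesssim Y$ or $X=\tilde O(Y)$ if $\|X\|\le L^cY$ for an absolute constant $c$ that does not depend on $K$. We choose $K$ last, so that each of the finitely many such factors is at most $\Lambda^{1/10}$.

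The points $\omega=(v,x)$ and $\omega'=(v',x')$ are independent and uniform, and $\mathbb E'$ integrates over $\omega'$ only. The edge indicator is
$$A(\omega,\omega')=\bar A(v,v')+xx'D(v,v'),\qquad D=\tfrac12\mathbf 1\{t-s\le Z<t+s\},$$
with $\mathbb E\bar A=p$ and $\mathbb ED=\beta$. Its integral operator is $\mathcal A$. We decompose functions on $\Omega$ as $y(\omega)=\bar y(v)+xy^\circ(v)$. The projection onto $v^\perp$ is $P_v$.

The density of $Z$ is proportional to $(1-z^2/d)^{(d-3)/2}$. It is log-concave with subgaussian tails, and its logarithmic derivative is $\tilde O(1)$ for $|z|\lesssim1$. Hence the density and the upper tail agree up to $\tilde O(1)$ factors for $0\le z\lesssim1$. Also $p/\sqrt d\lesssim\lambda\lesssim p/\sqrt d$ when $a\ge1$.

**Batches and encoders.** A *batch* is a set of $m=2\lfloor n/L^7\rfloor$ previously unused vertices. We use $O(L^5)$ batches in total. An *encoder* is a function $y$ on $\Omega$ whose value at $\omega$ is efficiently computable from the graph on the batches drawn so far and the edges from $\omega$ to them. Given those batches, its values at the other vertices are i.i.d. Rotating all positions preserves the graph, so everything we construct has a rotation-invariant law.

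**Exceptional events.** In Lemma 3.1(b), Proposition 2.1 and Sections 4.3–4.5, we have $d\le n$. There, inequalities between random quantities are asserted outside an event of probability $\exp(-L^9)$, over the batches and the evaluation points together.

Such events can be ignored even inside conditional expectations and integrals. Indeed, we apply each concentration inequality with failure probability $\exp(-L^{10})$, at the cost of powers of $L$. All quantities are deterministically $\exp(O(L^3))$. By Markov's inequality, requiring a conditional failure probability to be at most $\exp(-L^4)$ multiplies the overall failure probability by at most $\exp(L^4)$. These steps and polynomial union bounds are nested $O(L^4)$ deep.

For instance, $|\langle v,e\rangle|\lesssim d^{-1/2}$ for each fixed unit vector $e$. So for bounded functions $c$, up to a negligible term,
$$\|\mathbb E[c(\omega)v]\|\lesssim\mathbb E|c|/\sqrt d.\tag{1}$$

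We use Bernstein's inequality for scalars, vectors and operators in the following form [Min17; Tro15, Ch. 7]. Let $X_j$ be independent and centered with $\|X_j\|\le R$. If $\sum\mathbb EX_jX_j^*$ and $\sum\mathbb EX_j^*X_j$ have norm at most $\sigma^2$ and trace at most $n^{O(1)}\sigma^2$, then $\|\sum X_j\|\lesssim\sigma+R$.

### Gegenbauer polynomials

Let $G_\ell$ be the Gegenbauer polynomial with $G_\ell(1)=1$. For a Hilbert-space-valued function $F$ on the sphere, let $F_\ell$ be its degree-$\ell$ harmonic component. We use three standard facts.

- The operator $T_\psi F(v)=\mathbb E'[\psi(Z)F(v')]$ multiplies $F_\ell$ by $\mathbb E[\psi(Z)G_\ell(Z/\sqrt d)]$ (Funk–Hecke, [AH12]).
- $|G_\ell(\rho)|\le\mathbb E(\rho^2+(1-\rho^2)\zeta^2)^{\ell/2}$, where $\zeta$ is a coordinate of a uniform point of $\mathcal S^{d-2}$ (Laplace's integral, [AH12]). This bound is non-increasing in $\ell$.
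- $\|F_\ell\|_q\le(q-1)^{\ell/2}\|F_\ell\|_2$ for $q\ge2$ [Bec92]. The vector case follows from the scalar case by Minkowski's inequality. In particular, a polynomial $F$ of bounded degree satisfies $F(v)\lesssim\|F\|_2$.

**Lemma 3.1.** *Let $\psi=O(1)$, $\alpha=\mathbb E|\psi(Z)|\ge n^{-10}$ and $k\in\{1,2,3\}$.*

*(a) On harmonics of degree at least $k$, $\|T_\psi\|\lesssim\alpha d^{-k/2}$.*

*(b) For fixed $F$ and uniform $v$, $T_\psi F_{\ge k}(v)\lesssim\alpha d^{-k/2}\|F\|_2$.*

*Proof.* The eigenvalues in (a) are at most $\mathbb E[|\psi|(Z^2/d+\zeta^2)^{k/2}]\lesssim\alpha d^{-k/2}$.

For (b), discard the part of $\psi$ on $|Z|>L^6$, whose operator norm is at most $\exp(-L^{12}/3)$. For $\ell\le q:=\lceil L^{10}\rceil$, the eigenvalue is then at most $\alpha(L^7/\sqrt d)^\ell$. These degrees have total $L^q$ norm at most $\sum_{\ell\ge k}\alpha(L^{12}/\sqrt d)^\ell\|F\|_2$. The higher degrees have $L^2$ norm at most $\alpha(L^7/\sqrt d)^q\|F\|_2$. Apply Markov's inequality to each part. ∎

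## 4 Proofs of the main results

### 4.1 Reducing exact recovery to a filter

**Lemma 4.1.** *Suppose $O(L^4)$ batches yield a classifier that, with probability $1-o(1)$, mislabels an $o(1)$ fraction of $\Omega$ up to a global sign. Then exact recovery is possible with polynomial overhead.*

*Proof.* Split the vertices into thirds. Build $\lceil L\rceil$ independent classifiers from the first third, and call one *good* if it has the stated accuracy. With probability $1-o(1)$, the first classifier and $90\%$ of all of them are good. Apply them to the other two thirds, align their signs with the first by empirical correlation, and take majority votes. By Hoeffding's inequality, all good classifiers are aligned correctly.

By rotation invariance, a classifier is good and wrong at a given $\omega$ with probability $o(1)$, uniformly in $\omega$. So a given vote fails because of good classifiers with probability at most $2^{\lceil L\rceil}o(1)^{0.4L}=o(1/n)$. Repeat with batches from the second third, and align the two answers on the last third. ∎

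In Sections 4.1, 4.2 and 4.6, scalar functions are taken modulo constants, and $\|g\|$ is the standard deviation. For a random kernel $r\in[0,1]$ with rotation-invariant law, and a fresh batch $\omega_1,\dots,\omega_m$, put
$$S_rg=\frac1m\sum_{j=1}^{m/2}\big(r(\cdot,\omega_{2j-1})-r(\cdot,\omega_{2j})\big)\big(g(\omega_{2j-1})-g(\omega_{2j})\big).$$
Let $R$ be the integral operator of $r$. For centered $g$, the mean of $S_rg$ over the batch is $Rg$. Invariance gives $\mathbb E[r^2\mid\omega']\le2\mathbb Er$, so
$$\mathbb E\|S_rg-Rg\|^2=O(\mathbb Er/m)\,\|g\|^2.\tag{2}$$

A *filter* is a random linear operator $S$, built from $O(L^3)$ batches, that maps encoders to encoders and satisfies
$$\mathbb E\|Sg-\langle g,x\rangle x\|^2\lesssim\|g\|^2/\Lambda^2\quad\text{for each fixed }g.\tag{3}$$
We also require $Sx=\sum_{j\le m}c_jk_j$ for known encoders $k_j$ bounded by $1$ and unknown coefficients with $\|c\|\le n^{O(1)}$. This will be automatic, since our filters end with an application of some $S_r$.

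**Lemma 4.2.** *If a filter exists, then exact recovery is possible in polynomial time.*

*Proof.* Take independent filters $S_0,\dots,S_q$ with $q=\lceil L\rceil$. Let $g_0$ be a combination of the encoders $k_j$ of $S_0$ with standard Gaussian weights, and compute $g_i=S_ig_{i-1}$.

Put $\eta=\Lambda^{-1/2}$. For $g$ independent of $S_i$, (3) gives $\|S_ig-\langle g,x\rangle x\|\le\eta\|g\|$ except with probability $\tilde O(1/\Lambda)$. We use this $O(L)$ times.

Let $f_i=S_i\cdots S_0x$. By induction, $f_i=x+O((i+1)\eta)$ in norm. Splitting the Gaussian weights along $c$ gives $g_0=\mathsf Nf_0/\|c\|+g'$, where $\mathsf N$ is a standard Gaussian independent of $g'$ and of the filters. Write
$$S_i\cdots S_1g'=\theta_if_i+e_i,\qquad\langle e_i,x\rangle=0.$$
Then $\|e_0\|\le n^{O(1)}$ and $\|e_i\|\le3\eta\|e_{i-1}\|$, so $\|e_q\|=n^{-\omega(1)}$.

Now $g_q=(\theta_q+\mathsf N/\|c\|)f_q+e_q$. With probability $1-o(1)$ the coefficient has magnitude at least $1/(n\|c\|)$. Hence $g_q$ is proportional to $x+o(1)$ modulo constants. Threshold it at its empirical mean on one more batch and apply Lemma 4.1. ∎

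### 4.2 A filter for large gaps

**Lemma 4.3.** *Assume the hypotheses of Theorem 1.4 and $\beta\ge\lambda/\Lambda$. Then $m\beta^2\ge\Lambda^2p$. If also $|\beta-\lambda|\ge\lambda/L$, then a filter exists.*

*Proof.* If $a\le dL^{C/2}$, then $(a-b)^2\ge aL^{C/2}$, which gives the first claim. Otherwise it follows from $\beta^2\gtrsim p^2/(d\Lambda^2)$.

Let $\theta=\beta(\beta-\lambda)$, so that $|\theta|\ge\beta\max\{\beta,\lambda\}/(2L)$. Using two batches, set $S=S_A(S_A'-\lambda)/\theta$. The operator $\mathcal A$ acts as $T_{\bar A}$ on functions $f(v)$ and as $T_D$ on functions $xf(v)$. By Lemma 3.1(a), its eigenvalues apart from those on constants, on $x$ and on linear functions are
$$\tilde O(p/d+\beta/\sqrt d)\le\beta/\Lambda.$$
So $\mathcal A(\mathcal A-\lambda)/\theta$ is within $\tilde O(1/\Lambda)$ of the projection onto $x$. By (2), each sampled factor differs from $\mathcal A$ by $O(\sqrt{p/m})=O(\beta/\Lambda)$ in root mean square. This proves (3). ∎

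### 4.3 Sketching the latent vectors

From here through Section 4.6, assume $\beta\le\lambda/\Lambda$. Then $a-b\lesssim a/\sqrt d$, so the hypothesis of Theorem 1.4 forces $d\le a$ and $m\beta\ge2\Lambda^{100}\sqrt d$. Also $b\ge a/2$, $t\lesssim1$ and $s\lesssim d^{-1/2}$.

Let $\varphi$ be the density of $Z$ at $t$. Integrating the density gives
$$\beta=(1+\tilde O(d^{-1/2}))\varphi s,\qquad\lambda=(1+\tilde O(d^{-1/2}))\varphi/\sqrt d.$$
Define
$$\kappa=\frac1{m\lambda},\qquad\varepsilon^2=\max\Big\{\frac d{m\varphi},s\Big\},\qquad\gamma=\varepsilon\sqrt s.$$
Here $\varepsilon$ will be the error of a coarse embedding, and $\gamma$ the effect of a vertex's label on its estimated position. We have
$$\varepsilon\le\Lambda^{-50},\quad s\le\gamma\le\varepsilon^2\le\frac{s\sqrt d}{\Lambda^{100}},\quad\sqrt{d/m}\le\varepsilon,\quad\kappa\sqrt{mp}\lesssim\varepsilon,\quad\kappa\sqrt{m\beta}\lesssim\gamma.\tag{4}$$
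For $y:\Omega\to\mathbb R^d$, let $\|y\|_{\rm op}=(d\|\mathbb Eyy^\top\|)^{1/2}$. Thus $\|v\|_{\rm op}=1$ and $\|y\|_2\le\|y\|_{\rm op}$.

**Lemma 4.4.** *Let $k$ be a symmetric kernel with operator $\mathcal K$ and $\sup_\omega\|k(\cdot,\omega)\|_2^2\lesssim p$. For a batch $B$, let $\mathcal K_Bc=\sum_{j\in B}c_jk(\cdot,\omega_j)$.*

*(a) $\|\mathcal K_B\|^2\le2m\|\mathcal K\|^2+\tilde O(p)$.*

*(b) If $\|\mathcal K\|^2\lesssim p/d$, $\|y(\omega)\|\le2$ and $\|y\|_{\rm op}\le2$, then $\|\kappa\sum_jk(\cdot,\omega_j)y(\omega_j)-\mathcal Ky/\lambda\|_{\rm op}\lesssim\varepsilon$.*

*Proof.* For (a), apply Bernstein's inequality to the operators $k(\cdot,\omega_j)\otimes k(\cdot,\omega_j)$. They have mean $\mathcal K^2$, norm $\tilde O(p)$ and variance $\tilde O(p\|\mathcal K\|^2)$. For (b), apply it to $k(\cdot,\omega_j)\otimes y(\omega_j)$. These have norm $\tilde O(\sqrt p)$, and both variances are $\tilde O(p/d)$. ∎

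**Lemma 4.5** (Spectral embedding). *Two batches yield an encoder $y_0$ with $\|y_0(\omega)\|\le2$ and $\|y_0-Ov\|_{\rm op}\lesssim\varepsilon$ for some orthogonal matrix $O$.*

*Proof.* The kernel $Q=A-p-d\lambda\langle v,v'\rangle$ annihilates constants and linear functions. Its operator $\mathcal Q$ has norm at most $\lambda/\Lambda$ by Lemma 3.1(a).

Let $V$ have rows $\sqrt{d/m}\,v_j$, for $j$ in the first batch $B$. Then $V^\top V=\mathrm{Id}+\tilde O(\varepsilon)$. By Lemma 4.4, $T=\mathcal Q_B/(\lambda\sqrt m)$ satisfies $\|T\|\le1/10$ and $\|TV\|\lesssim\varepsilon$. The vector
$$X(\omega)=\frac{(A(\omega,\omega_j)-p)_{j\in B}}{\lambda\sqrt m}$$
has second moment matrix $VV^\top+T^*T$, and $\|X\|^2\lesssim p/\lambda^2\lesssim m\varepsilon^2$. So its empirical second moment matrix $\Sigma$ on the second batch is accurate to $\tilde O(\varepsilon)$. Hence $\|(\Sigma-\mathrm{Id})V\|\lesssim\varepsilon$, and the $(d+1)$-st eigenvalue of $\Sigma$ is at most $1/2$.

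Let $W$ hold the top $d$ eigenvectors of $\Sigma$. Then $\|(\mathrm{Id}-WW^\top)V\|\le2\|(\Sigma-\mathrm{Id})V\|$, so $W=VO^\top+\tilde O(\varepsilon)$ for some orthogonal $O$. The encoder $y=W^\top X/\sqrt d$ therefore satisfies
$$\|y-Ov\|_{\rm op}\le\|W^\top V-O\|+\|TW\|\lesssim\varepsilon.$$
Set $y$ to zero where $\|y\|>2$. This set $E$ has measure $\tilde O(\varepsilon^2)$, so $\|v\mathbf 1_E\|_{\rm op}\lesssim\varepsilon$ and the bound survives. ∎

We now condition on $y_0$. All later steps commute with orthogonal changes of coordinates, so we may assume $O=\mathrm{Id}$.

Using a fresh batch each time, define
$$y_{k+1}(\omega)=\kappa\sum_j(A(\omega,\omega_j)-p)\,y_k(\omega_j).$$
A *sketch* is an independently built copy of $y_{\lceil L\rceil}$.

A random vector $\eta$ is *flat of size $\sigma$* if $\sqrt d\langle\eta,e\rangle\lesssim\sigma$ for each fixed unit vector $e$. In that case $\|\eta\|\lesssim\sigma$, and $\sqrt d\langle\eta,e\rangle\lesssim\sigma\|e\|$ for every random $e$ independent of $\eta$.

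**Lemma 4.6.** *Let $w$ be a sketch, or the iterate just before it.*

*(a) $\|w-v\|_{\rm op}\lesssim\varepsilon$, and $w(\omega)-v$ is flat of size $\varepsilon$.*

*(b) $w^\circ(v)$ is flat of size $\gamma$.*

*(c) For a fresh batch, $\kappa\sum_jx_jD(v,v_j)w(\omega_j)=\xi+\varrho$, where*
$$\xi=\kappa\sum_jx_jD(v,v_j)\bar w(v_j),\qquad\varrho=\kappa\sum_jD(v,v_j)w^\circ(v_j)$$
*are flat of sizes $\gamma$ and $s\varepsilon$ respectively.*

*Proof.* (a) The conditional mean of $y_{k+1}$ is $\mathcal Py_k$, where $\mathcal P$ has kernel $(A-p)/\lambda$. This operator fixes linear functions and has norm $1$. So while $\|y_k(\omega)\|\le2$, Lemma 4.4(b) shows that each step adds at most $\tilde O(\varepsilon)$ to $\|y_k-v\|_{\rm op}$.

Fix a unit vector $e$ and let $f_k=\sqrt d\langle y_k,e\rangle$. Lemma 3.1(b) gives $\mathcal Pg(\omega)\lesssim\|g\|_2$ for any fixed $g$. Hence $\mathcal Pf_k=\sqrt d\langle v,e\rangle+\tilde O(\varepsilon)$. Since $|f_k|\le2\sqrt d$, the same lemma gives
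$$\mathbb E'[(A-p)^2f_k(\omega')^2]\lesssim p\,(1+\|f_k^2\|_2/\sqrt d)\lesssim p.$$
By Bernstein's inequality, $f_{k+1}-\mathcal Pf_k\lesssim\kappa(\sqrt{mp}+\sqrt d)\lesssim\varepsilon$. So $y_{k+1}-v$ is flat of size $\varepsilon$. In particular $\|y_{k+1}(\omega)\|\le2$, which closes the induction.

(b) For $k\ge1$ we have $f_k\lesssim1$ and $f_{k+1}^\circ(v)=\kappa\sum_jx_jD(v,v_j)f_k(\omega_j)$. Therefore
$$f_{k+1}^\circ=\lambda^{-1}T_Df_k^\circ+\tilde O(\gamma),\qquad\mathbb E_vf_{k+1}^\circ=\frac\beta\lambda\big(\mathbb E_vf_k^\circ+\tilde O(m^{-1/2})\big).$$
By Lemma 3.1(b), $\lambda^{-1}T_Df_k^\circ\lesssim\|f_k^\circ\|_2/\Lambda$. Both recursions contract. For $k\ge L-1$ we obtain $f_k^\circ\lesssim\gamma$ and $\mathbb E_vf_k^\circ\lesssim m^{-1/2}$.

(c) The sum $\sqrt d\langle\xi,e\rangle$ is centered and is $\tilde O(\kappa\sqrt{m\beta})$. By Lemma 3.1(b), the mean of $\sqrt d\langle\varrho,e\rangle$ over the batch is
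$$\frac\beta\lambda\,\tilde O\big(m^{-1/2}+\gamma/\sqrt d\big)\lesssim s\varepsilon.$$
Its fluctuation is $\tilde O(\gamma^2)$, and $\gamma^2\le s\varepsilon$. ∎

### 4.4 Sharpening the embedding

Let $\Lambda^3\varepsilon^2\le\delta\le\varepsilon$, and put $h=\Lambda\delta$. Let $I=I(v,v')=\mathbf 1\{|Z-t|\le3h\}$. Note that $\mathbb EI=O(\varphi h)$ and $\varepsilon\sqrt h\le\delta/\Lambda$.

**Lemma 4.7.** *Let $w$ be a sketch and $B$ a fresh batch. Let $c(\omega')\lesssim I$ be a function that may depend on everything except $B$. Then*
$$\kappa\sum_{j\in B}c(\omega_j)w(\omega_j)=\lambda^{-1}\mathbb E'[c\,v']+\tilde O(\varepsilon\sqrt h)=\tilde O(h).$$

*Proof.* The fluctuation of the sum is $\tilde O(\kappa\sqrt{m\varphi h})=\tilde O(\varepsilon\sqrt h)$.

To replace $w$ by $v'$ in the mean, let $F(v')$ be the average of $(w-v')(w-v')^\top$ over the label. We claim that $T_IF(v)\lesssim\varphi h\varepsilon^2/d$ in operator norm. Degree zero is controlled by Lemma 4.6(a). For degree one, $F\succeq0$ gives
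$$F_1(v)=d\,\mathbb E'[\langle v,v'\rangle F(v')]\lesssim\sqrt d\,\|\mathbb EF\|,$$
and the eigenvalue is $\tilde O(\varphi h/\sqrt d)$. For higher degrees, use Lemma 3.1(b) with $\|F\|_2\lesssim\varepsilon^2$ in Frobenius norm.

By Cauchy–Schwarz, $\lambda^{-1}\mathbb E'[c\,(w-v')]\lesssim\varepsilon h$. The final bound is (1). ∎

**Lemma 4.8.** *Let $\psi,\alpha$ be as in Lemma 3.1. Let $\tau$ be a vector field with $\tau(v)\perp v$ and $\tau\lesssim\delta$, and put $M=d\,\mathbb E[\tau(v)v^\top]$. Then*
$$d\,P_v\mathbb E'[\psi(Z)\langle v,\tau(v')\rangle v']=(\mathbb E\psi)P_vM^\top v+\tilde O(\alpha\delta d^{-1/4}).$$

*Proof.* The left side is $dP_v(T_\psi F)(v)v$ with $F(v')=v'\tau(v')^\top$. Degree zero gives the main term. By Lemma 3.1(b), degrees three and higher give $\tilde O(\alpha\delta/\sqrt d)$.

Write $\tau'=\tau(v')$ and $Y=v'v'^\top-\mathrm{Id}/d$. The degree-two projection has kernel $c_2(\langle v,v'\rangle^2-1/d)$, where $c_2=d(d+2)/2$. Thus $P_vF_1(v)v=dP_vX_1$ and $F_2(v)v=c_2X_2$, where
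$$X_1=\mathbb E'[\langle v,\tau'\rangle Yv],\qquad X_2=\mathbb E'[(v^\top Yv)\langle v,\tau'\rangle v'].$$

By Wick's formula, a vector-valued form of degree $k\le3$ in $v$ has $L^2$ norm at most $O(d^{-k/2})$ times the largest Frobenius norm among its coefficient tensor and the traces over pairs of input slots. With $\rho=\langle v',v''\rangle$ for an independent copy $v''$,
$$\|\mathbb E\,Y\otimes\tau'\|_F^2=\mathbb E[(\rho^2-\tfrac1d)\langle\tau',\tau''\rangle]=\|\tau_2\|_2^2/c_2\lesssim\delta^2d^{-2},$$
$$\|\mathbb E\,Y\otimes\tau'\otimes v'\|_F^2=\mathbb E[(\rho^2-\tfrac1d)\rho\langle\tau',\tau''\rangle]\lesssim\delta^2d^{-3/2}.$$
The traces are $\tilde O(\delta/d)$, because $\operatorname{tr}Y=0$ and $Y\tau'=-\tau'/d$. Hence $X_1\lesssim\delta d^{-2}$ and $X_2\lesssim\delta d^{-9/4}$. By Lemma 3.1(a), degrees one and two contribute $\tilde O(\alpha\delta d^{-1/2})$ and $\tilde O(\alpha\delta d^{-1/4})$. ∎

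We estimate $Z$ from fine estimates $y,y'$ and sketches $z,z'$ by
$$[y,z;y',z']=\sqrt d\big(\langle y,z'\rangle+\langle z,y'\rangle-\langle z,z'\rangle\big).$$
This form is chosen so that every product of two errors has a flat factor:
$$\frac{[y,z;y',z']-Z}{\sqrt d}=\langle y-v,v'\rangle+\langle v,y'-v'\rangle+\langle y-z,z'-v'\rangle+\langle z-v,y'-v'\rangle.\tag{5}$$

Fix a smooth non-increasing $f$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Let $N(y)=y/\|y\|$ for $\|y\|\ge1/2$, extended inside that ball as a smooth radial map.

**Algorithm 4.9** ($\mathrm{Refine}(u,\delta)$). Draw a sketch $z$ and set $y=u$. Repeat $\lceil L\rceil$ times: draw a sketch $w$ and a batch, and replace $y(\omega)$ by $N(U)$, where
$$U=y(\omega)+\kappa\sum_jA(\omega,\omega_j)f(\vartheta(\omega_j))\,w(\omega_j),\qquad\vartheta(\omega')=\frac{[y(\omega),z(\omega);u(\omega'),w(\omega')]-t}h.$$
Return the pair of encoders $(y,z)$.

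Call $u$ *$\delta$-accurate* if $\|u(\omega)\|=1$ and $u=v+Jv+\chi(\omega)$, where $\chi\lesssim\delta$ and $J$ is an antisymmetric matrix, not depending on $\omega$, with $\|J\|_F\lesssim\varepsilon\sqrt d$. For such $u$ define
$$\tau(v)=P_v\bar\chi(v),\qquad M=d\,\mathbb E_v[\tau(v)v^\top],\qquad y^*=v+Jv-M^\top v.$$
Then $\|M\|_F\lesssim\delta\sqrt d$ and $\operatorname{tr}M=0$. Consequently $M^\top v\lesssim\delta$ and $v^\top Mv\lesssim\delta/\sqrt d$. Also $\langle\chi,v\rangle=-\|u-v\|^2/2\lesssim\varepsilon^2$.

A pair of random vectors $(y,z)$ entering a step is *admissible* if:

- $y=y^*+\tilde O(\delta)$, and $y$ is independent of the batches of this and later steps;
- $z-v$ is flat of size $\varepsilon$ and depends only on $\omega$ and the batches of the sketch $z$.

The initial pair is admissible.

**Lemma 4.10.** *Let $u$ be $\delta$-accurate and $(y,z)$ admissible. Put $\vartheta_0=(Z-t)/h$. Whichever label is used for $\omega$ in the step,*
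$$\vartheta=\vartheta_0+\tilde O(1/\Lambda),\qquad U=y+\tilde O(h),\qquad N(U)=y^*+\tilde O(\delta/\Lambda).$$

*Proof.* Write $y=y^*+\Delta$ and $H=h(\vartheta-\vartheta_0)$. In (5), the terms containing $J$ cancel, and flatness bounds the last two terms. So
$$H=\sqrt d\langle\Delta-M^\top v,v'\rangle+\sqrt d\langle v,\chi(\omega')\rangle+\tilde O(\varepsilon^2)=\tilde O(\delta).$$
This is the first claim. Since $s,|H|\le h/10$, we have $Af(\vartheta)\le I$, and Taylor's theorem gives
$$Af(\vartheta)=\mathbf 1\{Z\ge t\}f(\vartheta_0)+f'(\vartheta_0)H/h+\tilde O(\Lambda^{-2}I+D).\tag{6}$$
By Lemma 4.7, $U-y=\lambda^{-1}\mathbb E'[Af(\vartheta)v']+\tilde O(\delta/\Lambda)=\tilde O(h)$.

Now insert (6) and apply $P_v$. The first term contributes zero. By (1), the last contributes $\tilde O(h/\Lambda^2+s)=\tilde O(\delta/\Lambda)$. In the middle term, we may replace $\chi(\omega')$ by $\tau(v')$ at a cost of $\tilde O(\varepsilon^2)$. We also have
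$$\mathbb Ef'(\vartheta_0)=-(1+\tilde O(h))\varphi h,\qquad P_v\mathbb E'[v'v'^\top\mid Z]=\frac{1-Z^2/d}{d-1}P_v.\tag{7}$$
By (7) and Lemma 4.8, the middle term contributes
$$-P_v(\Delta-M^\top v)-P_vM^\top v+\tilde O(\delta/\Lambda).$$

Hence $P_vU=P_vy^*+\tilde O(\delta/\Lambda)$ and $\langle U,v\rangle=1+\tilde O(h)$. Since $P_vy^*\lesssim\varepsilon$, normalizing gives
$$N(U)=v+P_vy^*+\tilde O(\delta/\Lambda+\varepsilon h+\varepsilon^2).$$
Finally, $v+P_vy^*=y^*+(v^\top Mv)v$. ∎

In particular, admissibility is preserved from step to step with no growth in the hidden factors.

**Corollary 4.11.** *From $O(L^3)$ batches one can build a $\Lambda^3\varepsilon^2$-accurate encoder of the form $N(u_1+u_2)$, where $u_1$ and $u_2$ are first outputs of Refine.*

*Proof.* Given a $\delta$-accurate $u$, refine it to obtain $u_1$, and refine $u_1$ to obtain $u_2$. Then $u_1=v+Jv-M^\top v+\tilde O(\delta/\Lambda)$. So $u_1$ is $\delta$-accurate with the same $J$, and its matrix is $-M^\top$ up to Frobenius error $\tilde O(\delta\sqrt d/\Lambda)$. Therefore $u_2=v+Jv+Mv+\tilde O(\delta/\Lambda)$, and
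$$N(u_1+u_2)=v+\big(J+\tfrac12(M-M^\top)\big)v+\tilde O(\delta/\Lambda).$$
The error is at most $\delta/2$. Start from a normalized sketch with $J=0$ and $\delta=\varepsilon$, and halve $\delta$ for $O(L)$ rounds. The increments of $J$ have Frobenius norms summing to $\tilde O(\varepsilon\sqrt d)$. ∎

### 4.5 Accounting for the labels

The label of the vertex being encoded enters Refine in $O(L)$ places: the starting value $u(\omega)$, the last sum defining $z(\omega)$, and each step. We assign a separate label to each place and switch these labels one at a time. Lemma 4.10 applies to all such hybrid runs.

A *perturbation of size $\sigma$* is a pair $(\Delta,\eta)$ with the independence properties of an admissible pair, such that $\Delta\lesssim\sigma$ and $\eta$ is flat of size $\sigma$.

**Lemma 4.12.** *Regard the final $y$ as a function of the admissible pair entering some step. Its first and second derivatives along a perturbation of size $\sigma$ are $\tilde O(\sigma)$ and $\tilde O(\sigma^2/h)$. At the first step, the derivative along $(\Delta,0)$ has norm $n^{-\omega(1)}\|\Delta\|$.*

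*Proof.* Consider one step. The margin $\vartheta$ is affine in $(y,z)$, with derivative
$$\frac{\sqrt d}h\big(\langle\Delta,w(\omega')\rangle+\langle\eta,u(\omega')-w(\omega')\rangle\big)\lesssim\frac\sigma h.$$
Where $f'(\vartheta)$ or $f''(\vartheta)$ is nonzero, we have $A=I=1$. By Lemma 4.7, the first two derivatives of $U$ are $\tilde O(\sigma)$ and $\tilde O(\sigma^2/h)$. The same then holds for $N(U)$.

Along $(\Delta,0)$ we can say more. Apply Lemma 4.7, and then use (1) to replace $\vartheta$ by $\vartheta_0$ and $w$ by $v'$. The derivative of $U$ becomes
$$\Delta+\frac{\sqrt d}{\lambda h}\mathbb E'[f'(\vartheta_0)\langle\Delta,v'\rangle v']+\tilde O(\|\Delta\|/\Lambda).$$
By (7), its projection onto $v^\perp$ is $\tilde O(\|\Delta\|/\Lambda)$. The derivative of $N$ at $U$ is $P_v+\tilde O(\varepsilon+h)$. So the Jacobian of the step shrinks any vector independent of that step by a factor $\Lambda^{-1/2}$.

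Derivatives accumulated in earlier steps are independent of the current one. The chain rule and a geometric sum now give all three claims. ∎

**Lemma 4.13.** *If $u$ is $\delta$-accurate, the output of Refine satisfies $y^\circ\lesssim\gamma$.*

*Proof.* Switching the label in the starting value has a negligible effect, by Lemma 4.12. Switching it in $z$ is a perturbation of size $\gamma$, by Lemma 4.6(b). Switching it in a step changes $U$ by $2(\xi+\varrho)\lesssim\gamma$, by Lemma 4.6(c), because $f(\vartheta)=1$ wherever $D\ne0$. In each case, integrate Lemma 4.12 along the segment between the two values. ∎

*Proof of Proposition 2.1.* Put $\delta=\Lambda^3\varepsilon^2$, so $h=\Lambda^4\varepsilon^2$. Take $u$ from Corollary 4.11. By Lemma 4.13, $u^\circ\lesssim\gamma$. Let $(y,z)$ and $(y',z')$ be two independent runs of $\mathrm{Refine}(u,\delta)$, and define
$$\hat Z=[y(\omega),z(\omega);y'(\omega'),z'(\omega')],\qquad r(\omega,\omega')=A(\omega,\omega')\,f\big((\hat Z-t)/h\big).$$
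By (5) and Lemma 4.10, $\hat Z=Z+\tilde O(\delta)$. Hence $r\le I$. By (4), $\mathbb EI=O(\varphi\Lambda^4\varepsilon^2)\le\beta\sqrt d/\Lambda^{90}$. This proves (a).

For (b), let $\Psi=1-f((\hat Z-t)/h)$. Since $\Psi>0$ forces $A=1$, we have $r=A-\Psi$. Also $\mathbb E'[Ax']=\beta x$. It therefore suffices to show that switching the label of $\omega'$ in one place changes $\mathbb E_{v'}\Psi$ by $\tilde O(\beta/\Lambda)$.

The quantity $\hat Z$ is affine in $(y',z')$. The coefficient $z(\omega)$ is flat of size $1$, and $(y(\omega),z(\omega))$ is independent of the primed run given $u$. By Lemma 4.12, along a perturbation of size $\sigma$ at any stage of the primed run,
$$\partial\Psi\lesssim(\sigma/h)I,\qquad\partial^2\Psi\lesssim(\sigma/h)^2I.\tag{8}$$
The switch in the starting value is again negligible.

Every other place involves a sum over one batch. We claim that its two possible values have the form
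$$U_\pm=U_0+\eta\pm(\xi+\varrho).\tag{9}$$
Here $U_0$ does not depend on the labels of that batch, $\eta$ is a perturbation of size $\gamma$, and $\xi,\varrho$ are as in Lemma 4.6(c) at the point $v'$.

For the last sum defining $z'$, let $w$ be the preceding iterate. Take
$$U_0=\kappa\sum_j(\bar A_j-p)\bar w_j,\qquad\eta=\kappa\sum_j(\bar A_j-p)x_jw_j^\circ,$$
where the subscript $j$ denotes evaluation at the $j$-th batch vertex. By Lemma 4.6(b) and Bernstein's inequality, $\eta$ is flat of size $\varepsilon\gamma$.

For a step of Refine, let $\bar\vartheta_j$ be the margin computed with $\bar u_j,\bar w_j$, and take $U_0=y'+\kappa\sum_j\bar A_jf(\bar\vartheta_j)\bar w_j$. Then
$$\eta=\kappa\sum_j\bar A_j\big(f(\vartheta_j)-f(\bar\vartheta_j)\big)w_j+\kappa\sum_j\bar A_jf(\bar\vartheta_j)x_jw_j^\circ.$$
We have $h|\vartheta_j-\bar\vartheta_j|=\sqrt d\,|\langle y'-z',w_j^\circ\rangle+\langle z',u_j^\circ\rangle|\lesssim\gamma$. So the first sum is $\tilde O(\gamma)$ by Lemma 4.7. The second is centered and is $\tilde O(\kappa\sqrt{m\varphi h}\,\gamma)\lesssim\gamma$. This proves (9).

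Regard $\Psi$ as a function of the value at this place, and expand around $U_0$. By (8),
$$\Psi(U_+)-\Psi(U_-)=2\,\partial_\xi\Psi(U_0)+\tilde O\Big(\frac{s\varepsilon}h+\frac{\gamma^2}{h^2}\Big)I.$$
Averaged over $v'$, the remainder is $\tilde O(\varphi s(\varepsilon+\Lambda^{-4}))\lesssim\beta/\Lambda$. The main term averages to $\sum_jx_jc_j$, where
$$c_j=2\kappa\,\mathbb E_{v'}\big[D(v',v_j)\,\partial_{\bar w_j}\Psi(U_0)\big].$$
The $c_j$ do not depend on the labels of the batch. Each $\bar w_j$ is a perturbation of size $1$. So (8) and Lemma 3.1(b) give
$$c_j\lesssim\frac\kappa h\,T_D[I(v,\cdot)](v_j)\lesssim\frac{\kappa\beta}h\Big(\varphi h+\sqrt{\varphi h/d}\Big).$$
By Hoeffding's inequality in the signs $x_j$,
$$\sum_jx_jc_j\lesssim\beta\Big(\sqrt{d/m}+(m\varphi h)^{-1/2}\Big)\le\beta/\Lambda.$$
Summing over the $O(L)$ places proves (b). ∎

### 4.6 Clustering the weak ties

**Lemma 4.14.** *For the kernel $r$ of Proposition 2.1, $S_r/\beta$ is a filter.*

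*Proof.* Let $\alpha=\mathbb EI$. Then $\alpha^2/d\le\beta^2/\Lambda^2$. Since $m\beta\ge\sqrt d$, also $\alpha/m\le\beta^2/\Lambda^2$. By (2) and Proposition 2.1(b), it remains to prove
$$\mathbb E\|Rg\|_2^2\lesssim\alpha^2\|g\|^2/d\qquad\text{for }g\perp1,x.$$

The left side is the quadratic form of the kernel $\mathbb E[r(\omega,\omega')r(\omega,\omega'')\mid\omega',\omega'']$. By rotation invariance, this kernel depends only on $x'$, $x''$ and $\rho=\langle v',v''\rangle$. For each label, $g$ has no degree-zero component. By Funk–Hecke, it suffices to show for every $\ell\ge1$ that
$$\mathbb E[r(\omega,\omega')r(\omega,\omega'')G_\ell(\rho)\mid x',x'']\lesssim\alpha^2/d.$$

For $\ell\ge2$, use $0\le r\le I$ and $|G_\ell(\rho)|\le\rho^2+1/(d-1)\lesssim1/d$. For $\ell=1$, the expression is the expected inner product of $\mathbb E_{v'}[r(\omega,\omega')v']$ and $\mathbb E_{v''}[r(\omega,\omega'')v'']$. Each of these is $\tilde O(\alpha/\sqrt d)$ by (1). ∎

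*Proof of Theorem 1.4.* If $\beta\le\lambda/\Lambda$, Lemma 4.14 provides a filter. If $\beta>\lambda/\Lambda$ and $|\beta-\lambda|\ge\lambda/L$, Lemma 4.3 provides one. In both cases Lemma 4.2 gives exact recovery. Each of the polylogarithmically many encoders is evaluated once at each vertex, so the running time is polynomial. The remaining window is treated in Appendix B. ∎

## A Lower bound for clustering

We show that flipping one label can be hidden by a small change in that vertex's position.

*Proof of Theorem 1.5.* It suffices to show that the laws of $(G,\omega_2,\dots,\omega_n)$ given $x_1=1$ and given $x_1=-1$ are at total variation distance $o(1)$. By symmetry, this implies $\mathbb E[\hat x_i\hat x_jx_ix_j]=o(1)$ for all $i\ne j$ and every estimator. Hence $\mathbb E\langle\hat x,x\rangle^2=o(n^2)$.

If $a\le L^{C/2}$, then $a-b=o(1)$, and flipping $x_1$ changes no edge with probability $1-o(1)$. Otherwise $b\ge a/2$, $t\lesssim1$ and $s\lesssim(a-b)/a$. Put
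$$d_*=\min\{d,a\},\qquad\sigma=\frac{d_*}{\Lambda^2a},\qquad h=\Lambda\sigma.$$
The hypothesis gives $s\le\sigma$.

Generate $v_1=\sqrt{1-\sigma^2}\,\tilde v+\sigma\xi$, where $\tilde v$ is uniform and $\xi$ is a uniform unit vector in $\tilde v^\perp$. Reveal $\tilde v$ as well as $\omega_2,\dots,\omega_n$. Let
$$B=\big\{j\ge2:\ |\sqrt{d(1-\sigma^2)}\langle\tilde v,v_j\rangle-t|\le h\big\}.$$
Since $\mathbb E|B|\lesssim ah=d_*/\Lambda$, we have $|B|\le d_*/100$ with probability $1-o(1)$.

With probability $1-o(1)$, we also have $\sqrt d\,\sigma|\langle\xi,v_j\rangle|+s<h$ for all $j\ge2$. On this event, the revealed data determine every edge except those from vertex $1$ to $B$. Those edges are a fixed function of the revealed data and
$$Y=\sqrt d\,\sigma\,\Gamma\xi+sx_1x_B,$$
where $\Gamma$ has rows $P_{\tilde v}v_j$ for $j\in B$.

Given the values $\langle\tilde v,v_j\rangle$, these rows have independent uniform directions in $\tilde v^\perp$ and lengths $1-o(1)$. Write them as rescaled Gaussian vectors. The standard bound on the least singular value of a Gaussian matrix then gives $\sigma_{\min}(\Gamma)\ge1/2$ with probability $1-o(1)$. Let $\Pi$ project onto the row space of $\Gamma$. Then
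$$Y=\sqrt d\,\sigma\,\Gamma(\Pi\xi+x_1\Delta),\qquad\|\Delta\|\le\frac{2s\sqrt{|B|}}{\sigma\sqrt d},$$
for a vector $\Delta$ in that space determined by the revealed data.

The density of $\Pi\xi$ is proportional to $(1-\|y\|^2)^{(d-|B|-3)/2}$, which is radially decreasing. So its derivative in any unit direction has $L^1$ norm equal to twice the one-dimensional marginal density at zero. This is $O(\sqrt d)$. The total variation distance between the laws of $\Pi\xi+\Delta$ and $\Pi\xi-\Delta$ is therefore
$$O(\sqrt d\,\|\Delta\|)=O\big(s\sqrt{d_*}/\sigma\big)\lesssim\Lambda^2\frac{a-b}{\sqrt{d_*}}\le\Lambda^2L^{-C/2},$$
which is $o(1)$. ∎

## B Clustering when the eigenvalues collide

Assume the hypotheses of Theorem 1.4 and $|\beta-\lambda|<\lambda/L$. By Lemma 4.3, $m\lambda^2\ge\Lambda^2p/2$. Since $\lambda\lesssim p/\sqrt d$, this gives $m\ge\Lambda d$.

Let $\Phi(\omega)=(\sqrt d\,v,x)$, which is isotropic in $\mathbb R^{d+1}$. By Lemma 3.1(a), the kernel $A-p-\lambda\langle\Phi(\omega),\Phi(\omega')\rangle$ has operator norm $o(\lambda)$. Draw a batch, and for each unit vector $c\in\mathbb R^m$ put
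$$g_c(\omega)=\frac1{\lambda\sqrt m}\sum_jc_j(A(\omega,\omega_j)-p),\qquad w_c=\frac1{\sqrt m}\sum_jc_j\Phi(\omega_j).$$
Lemma 4.4(a) does not use the assumption $\beta\le\lambda/\Lambda$. It gives $\|g_c-\langle w_c,\Phi\rangle\|_2=o(1)$, uniformly in $c$. The empirical second moment matrix of $\Phi$ is $\mathrm{Id}+o(1)$. So $\|w_c\|\le1+o(1)$ for all $c$, and the choice $c_j=x_j/\sqrt m$ gives $g_c=x+o(1)$ in $L^2$.

Choose $c$ to maximize the average of $|g_c|$ over a second batch. By symmetrization and contraction, these averages approximate $\mathbb E|g_c|$ uniformly, with expected error $O(\sqrt{p/m}/\lambda)=o(1)$. So with probability $1-o(1)$ the maximizer satisfies
$$\mathbb E|\langle w_c,\Phi\rangle|\ge1-o(1),\qquad\mathbb E\langle w_c,\Phi\rangle^2\le1+o(1).$$
Thus $|\langle w_c,\Phi\rangle|\to1$ in $L^2$.

The variable $\langle w_c,\Phi\rangle$ is a multiple of $x$ plus an independent multiple of an asymptotically Gaussian variable. Its absolute value can concentrate only if the second coefficient tends to zero. Hence $g_c=\pm x+o(1)$ in $L^2$. Applying Lemma 4.1 to $\operatorname{sign}(g_c)$ gives exact recovery, and completes the proof of Theorem 1.4. ∎
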